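\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The BRS as a limit of MFGs]{The best reply strategy as a limit of mean field games: The case of local costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{AMS subject classification}
35Q89, 35Q84, 35B25, 35K51, 49N80, 91A16

\section*{Key words}
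Mean field games, best reply strategy, large discount, cross-diffusion, Turing instability

\section*{Abstract}
We study when the best reply strategy (BRS) approximates a discounted mean field game (MFG) whose planning horizon $\eps$ tends to zero. The agents have quadratic control costs, non-degenerate noise, and smooth running costs which depend locally on the densities of $N$ populations. They move on the torus, or in a smooth bounded domain with reflection. We find an explicit spectral condition under which every positive, sufficiently regular solution of the BRS is approximated by solutions of the MFG system. No monotonicity, potential structure or growth bound is needed. The error in $C^\alpha$ is $O(\eps^{(1-\alpha)/2})$, and $O(\eps)$ for smooth solutions on the torus. Both rates are optimal, and they are uniform in time if the BRS tends to a linearly stable state.

For a single population with a non-decreasing cost and a positive Lipschitz initial density, the equilibrium exists for small $\eps$, is unique, and converges for all time. At constant states the spectral condition is also necessary for our estimate, apart from borderline cases. It reduces to parabolicity of the BRS when the noise levels are equal, but not in general. We give a two-population game with unique equilibria, and initial data converging in $C^\infty$, for which the BRS is parabolic and stable and yet fails to approximate the game.

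\section{Introduction}

In a mean field game (MFG), as introduced by Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, each agent optimises against the future evolution of the population. In the best reply strategy (BRS) of Degond, Liu and Ringhofer \cite{DLR}, each agent descends the gradient of its present cost. The BRS is a forward equation and is much cheaper to solve. Its use is justified by formal derivations \cite{Ba,DHL} which present it as the limit of games with a short planning horizon.

Barker, Degond and Wolfram \cite{BDW} asked in which situations the two models can be compared. They considered local costs $h(x,m(x))$, increasing in the density, with no-flux boundary conditions. They proved existence and uniqueness for both stationary problems, compared the solutions in examples, and left the dynamic case open. Here we treat the dynamic case in the short horizon limit.

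The closest rigorous results concern non-local, regularising costs. Bertucci, Lasry and Lions \cite{BLL} obtained agent based models from games with a large discount. Bardi and Cardaliaguet \cite{BC} introduced the scaling used below and proved convergence to the BRS for costs which are Lipschitz and semiconcave in $x$, uniformly in the distribution. For smoother non-local costs, Cirant and Continelli \cite{CC} made the convergence quantitative, with an error $O(\sqrt\eps)$ in the drift, and proved uniqueness for large discount. They list local costs and long time behaviour as further questions. The weighted energy-dissipation principle of Rossi, Savar\'e, Segatti and Stefanelli \cite{RSSS} does allow local energies. Read in Wasserstein space, it gives subsequential convergence for the minimisers of noiseless potential games.

For a regularising cost, the value function is Lipschitz uniformly in the horizon, whatever the population does. For a local cost there is no such bound. The coupling contributes to the principal part of the limit equation, which is a non-linear diffusion equation for one population and a cross-diffusion system for several. It turns out that the formal limit can then fail. We prove the following, always for quadratic control costs, positive noise and smooth local costs.
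\begin{enumerate}
\item A positive, sufficiently regular solution of the BRS is approximated by solutions of the MFG system if its diffusion matrix is \emph{admissible} in the sense of Definition \ref{def:adm} (Theorem \ref{thm:main}). The rates are optimal (Proposition \ref{prop:sharp}).
\item The infinite horizon equilibrium is unique, for every discount, if the costs become monotone after adding $\theta\sigma_i^2\log m_i$ for some $\theta<1$ (Theorem \ref{thm:unique}). For the smooth costs of the type considered in \cite{BDW}, and positive Lipschitz initial densities, this gives existence for short horizons, uniqueness, and convergence uniformly in time (Theorem \ref{thm:one}).
\item At constant states on the torus, admissibility is necessary for the conclusion of Theorem \ref{thm:main}, apart from borderline cases (Theorem \ref{thm:fail}). For suitable initial data converging in $C^\infty$, an arbitrarily short horizon can destabilise a parabolic and stable BRS (Theorem \ref{thm:turing}).
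\end{enumerate}

The main estimate is proved by a blow-up argument in the manner of Simon \cite{Si}, related to the compactness method of Avellaneda and Lin \cite{AL}. We also use the Hopf--Cole transformation, as in \cite{Gu}. The idea of adding a logarithmic congestion term to the cost is borrowed from \cite{BDW}; here it provides a homotopy. The uniqueness proof adds a relative entropy to the functional of Lasry and Lions \cite{LL}. A quadratic version of this functional is used near stationary states of undiscounted games in \cite{GKM}, which builds on work of Cirant and De Bernardi. Cirant and Porretta \cite{CP} showed that noise can compensate for a small lack of monotonicity. The algebra behind our counterexample is that of Turing \cite{Tu}. Patterns and oscillations in games with a fixed horizon are studied in \cite{ABC,Ci}.

The rest of this section introduces the two models and the spectral condition. Section \ref{sec:conv} contains the existence, convergence and uniqueness results. Section \ref{sec:comp} shows in what sense they are sharp, and Section \ref{sec:concl} lists what remains open.

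\subsection{The discounted MFG and its BRS}

There are $N\ge1$ populations with densities $m=(m_1,\dots,m_N)$ on a domain $\Omega$ with outer normal $\nu$. An agent of population $i$ follows $dX_t=c_t\,dt+\sigma_i\,dW_t$, is reflected at $\partial\Omega$, and chooses the control $c$ to minimise
\[
\mathbb{E}\int_0^\infty e^{-t/\eps}\Big(\frac{|c_t|^2}{2}+\frac1\eps\,h_i\big(X_t,m(X_t,t)\big)\Big)\,dt .
\]
This is the functional of \cite{BC,CC}. It is the short horizon functional of \cite{BDW} with an exponential window of length $\eps$. We put $\kappa_i=\sigma_i^2/2$ and $K=\diag(\kappa_1,\dots,\kappa_N)$. Equilibria solve
\begin{subequations}\label{eq:mfg}
\begin{align}
u_i-\eps\Big(\partial_tu_i+\kappa_i\Delta u_i-\tfrac12|\nabla u_i|^2\Big)&=h_i(x,m), \label{eq:hjb}\\
\partial_tm_i-\kappa_i\Delta m_i-\nabla\cdot(m_i\nabla u_i)&=0, \label{eq:fp}\\
\partial_\nu u_i=\partial_\nu m_i=0\ \text{ on }\partial\Omega,\qquad m(\cdot,0)&=m_0 .
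\end{align}
\end{subequations}
Setting $\eps=0$ gives the BRS,
\begin{equation}\label{eq:brs}
\partial_t\bar m_i=\nabla\cdot(\kappa_i\nabla\bar m_i+\bar m_i\nabla\bar u_i),\qquad \bar u_i=h_i(x,\bar m),\qquad \kappa_i\partial_\nu\bar m_i+\bar m_i\partial_\nu\bar u_i=0\ \text{ on }\partial\Omega .
\end{equation}
Its diffusion matrix is
\[
A(x,m)=K+\diag(m)\,D_mh(x,m).
\]
The BRS is \emph{parabolic} where all eigenvalues of $A$ have positive real part.

\subsection{From the game to a spectral condition}

Linearise \eqref{eq:mfg}, freeze the coefficients at a point $(x_*,m_*)$, and discard first order terms. With $B=D_mh(x_*,m_*)$ and $A=K+\diag(m_*)B$, the perturbations $\mu$ of $m$ and $w$ of $u$ satisfy
\begin{equation}\label{eq:pair}
\partial_t\mu-K\Delta\mu=\diag(m_*)\Delta w,\qquad w-\eps(\partial_tw+K\Delta w)=B\mu .
\end{equation}
Applying the diagonal operator $1-\eps(\partial_t+K\Delta)$ to the first equation eliminates $w$:
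\begin{equation}\label{eq:frozen}
\partial_t\mu-A\Delta\mu=\eps\big(\partial_t^2\mu-K^2\Delta^2\mu\big).
\end{equation}
At length $\sqrt\eps$ and time $\eps$ the right hand side is not small. There is a solution proportional to $\exp(\zeta t/\eps+i\xi\cdot x/\sqrt\eps)$ exactly when $\zeta^2-\zeta$ is an eigenvalue of $Z(|\xi|^2)$, where
\[
Z(r)=rA+r^2K^2 .
\]
Write the roots of $\zeta^2-\zeta=z$ as $\frac12\pm(p+iq)$ with $p\geq0$. Then
\begin{equation}\label{eq:roots}
\re z+(\im z)^2=\big(p^2-\tfrac14\big)(1+4q^2).
\end{equation}
So there is a decaying root exactly when $z$ lies in
\[
\mathcal P=\{z\in\mathbb C:\ \re z>-(\im z)^2\}.
\]
If $z\notin\overline{\mathcal P}$, both roots have positive real part.

\begin{definition}\label{def:adm}
A real matrix $A$ is \emph{admissible} if its eigenvalues have positive real part and, for every $r>0$, the eigenvalues of $rA+r^2K^2$ lie in $\mathcal P$.
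\end{definition}

\section{Existence, Convergence and Uniqueness of Equilibria}\label{sec:conv}

The following assumptions hold throughout.
\begin{enumerate}[label=(A$_\arabic*$)]
\item $\Omega$ is either $\T^d=\R^d/\mathbb Z^d$, or a bounded connected open subset of $\R^d$ with smooth boundary.
\item $\kappa_i>0$ for each $i$, and $h\in C^\infty(\bar\Omega\times(0,\infty)^N;\R^N)$.
\end{enumerate}
Let $Q_T=\bar\Omega\times[0,T]$ and $Q_\infty=\bar\Omega\times[0,\infty)$. For points $P=(x,t)$ and $P'=(x',t')$ put $|P-P'|=|x-x'|+|t-t'|^{1/2}$. We write $[f]_\alpha$ for the H\"older seminorm in this distance, and $\|f\|_\alpha=\|f\|_\infty+[f]_\alpha$. An \emph{initial datum} is a vector of positive Lipschitz probability densities on $\bar\Omega$. We use the comparison principle and the $L^p$, Schauder and De Giorgi--Nash--Moser estimates for scalar parabolic equations freely; see \cite{LSU,Li}.

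The assumptions on a solution $\bar m$ of \eqref{eq:brs} on $Q_T$, where $0<T\le\infty$, are as follows.
\begin{enumerate}[label=(BRS$_\arabic*$)]
\item\label{b1} The $\bar m_i$ have mass one, $\bar m$ takes values in a compact subset of $(0,\infty)^N$, and $[\bar m]_1<\infty$. For each $t_0>0$, all derivatives of $\bar m$ are bounded on $Q_T\cap\{t\ge t_0\}$.
\item\label{b2} Every matrix in the closure of $\{A(x,\bar m(x,t)):(x,t)\in Q_T\}$ is admissible.
\item\label{b3} If $T=\infty$, then $\bar m(t)$ converges uniformly to a stationary solution $m_\infty$, and the semigroup of the linearisation of \eqref{eq:brs} at $m_\infty$ decays exponentially on the $L^2$ functions with zero mean.
\end{enumerate}
We call $\bar m$ \emph{regular} if moreover all its derivatives are bounded up to $t=0$ and $\partial_\nu\bar u=0$. The last condition is void on the torus. For a fixed $\alpha\in(0,1)$ we define the rate
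\begin{equation}\label{eq:eta}
\eta=\eps\quad\text{if $\bar m$ is regular},\qquad \eta=\eps^{(1-\alpha)/2}\quad\text{otherwise}.
\end{equation}
One further assumption is used only for uniqueness.
\begin{enumerate}[label=(MFG$_\arabic*$)]
\item\label{m1} There is $\theta\in[0,1)$ such that, for all $x\in\bar\Omega$ and $m,m'\in(0,\infty)^N$,
\[
\sum_i\Big(h_i(x,m)-h_i(x,m')+\theta\sigma_i^2\log\frac{m_i}{m_i'}\Big)(m_i-m_i')\ge0 .
\]
\end{enumerate}

\subsection*{Discussion of assumptions}
If all $\kappa_i$ equal $\kappa$, the eigenvalues of $Z(r)$ are $ra+r^2\kappa^2$, with $a$ an eigenvalue of $A$. Admissibility is then the same as parabolicity. This includes the case $N=1$. For general $K$, any matrix with positive definite symmetric part is admissible, because $Z(r)$ then has the same property. Conjugating by $\diag(m)^{1/2}$ shows that \ref{b2} holds for every cost which is monotone in the sense of Lasry and Lions. Such costs are the case $\theta=0$ of \ref{m1}. For $N\geq2$ we do not claim that the BRS has a global solution, and this is why we allow $T<\infty$.

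\subsection{Best Reply Strategy}

We need a weak form of the linearised BRS. A \emph{test function} is a function $\phi\in W^{2,1}_2$ with $\partial_\nu\phi=0$ and compact support in the interior of the time interval. Given $\bar m$ and $\bar u$, put
\[
\mathcal L(\mu,w;\phi)=\sum_i\iint\mu_i\big(\partial_t\phi_i+\kappa_i\Delta\phi_i-\nabla\bar u_i\cdot\nabla\phi_i\big)+w_i\,\nabla\cdot(\bar m_i\nabla\phi_i).
\]
The linearisation of \eqref{eq:brs}, including its boundary condition, reads $\mathcal L(\mu,B\mu;\phi)=0$ with $B=D_mh(x,\bar m)$.

\begin{lemma}\label{lem:dual}
Let $\bar m$ and a matrix field $B$ be continuous on $\bar\Omega\times[t_0,t_1]$, and let $\nabla\bar m$ and $\nabla\bar u$ be bounded. Suppose that the eigenvalues of $A=K+\diag(\bar m)B$ have positive real part. If $\mu\in C([t_0,t_1];L^2)$ satisfies $\mu(t_0)=0$ and $\mathcal L(\mu,B\mu;\phi)=0$ for all test functions, then $\mu=0$.
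\end{lemma}

\begin{proof}
We have $\mathcal L(\mu,B\mu;\phi)=\iint\mu\cdot(\partial_t\phi+A^{\mathsf T}\Delta\phi+F\nabla\phi)$ with $F$ bounded. A parabolic system with continuous leading coefficients and bounded lower order coefficients is solvable in $W^{2,1}_2$, for any right hand side in $L^2$, if it is normally elliptic and satisfies the Lopatinskii--Shapiro condition \cite[Theorem 2.1]{DHP}. Normal ellipticity is our hypothesis on $A$.

To check the second condition for $\partial_\nu\phi=0$, take $\re\zeta\ge0$ and $\xi'\in\R^{d-1}$, not both zero. The matrix $|\xi'|^2+\zeta(A^{\mathsf T})^{-1}$ has no eigenvalue in $(-\infty,0]$. Let $W$ be its principal square root. The decaying solutions of the problem on the half line are $e^{-yW}\phi_0$, and the Neumann condition forces $\phi_0=0$.

We can therefore solve $\partial_t\phi+A^{\mathsf T}\Delta\phi+F\nabla\phi=\mu$ with $\partial_\nu\phi=0$ and $\phi(t_1)=0$. Cutting $\phi$ off near $t_0$ and $t_1$ and passing to the limit gives $\iint|\mu|^2=0$.
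\end{proof}

For one population the three assumptions on $\bar m$ follow from classical theory.

\begin{proposition}\label{prop:scalar}
Let $N=1$, and suppose that for every $x\in\bar\Omega$
\begin{equation}\label{eq:scalar}
m\mapsto\kappa\log m+h(x,m)\ \text{ has positive derivative and maps $(0,\infty)$ onto }\R .
\end{equation}
Then for every initial datum the BRS has a solution on $Q_\infty$ satisfying \ref{b1}--\ref{b3}. It is regular if $\Omega=\T^d$ and the datum is smooth.
\end{proposition}

\begin{proof}
Take $p=\kappa\log\bar m+h(x,\bar m)$ as the unknown. The problem becomes $\partial_t\bar m=\nabla\cdot(\bar m\nabla p)$ with $\partial_\nu p=0$, where $\bar m$ is a smooth function of $(x,p)$ with positive derivative in $p$. Constants are solutions, so $p$ stays between its initial bounds. The equation is thus uniformly parabolic, with quadratic growth in $\nabla p$. Global existence, \ref{b1} and the last assertion follow from the standard theory of such equations \cite[Chapter V]{LSU}, \cite[Chapter XIII]{Li}. Since $A=\kappa+\bar m\,\partial_mh$ is bounded below by a positive constant, \ref{b2} holds.

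Let $E(x,\cdot)$ be a primitive of the map in \eqref{eq:scalar}. Then $\frac{d}{dt}\int E(x,\bar m)=-\int\bar m|\nabla p|^2$. The right hand side is integrable and uniformly continuous for $t\geq 1$, so it tends to zero. Hence $p$ is constant for every limit point of $\bar m(t)$. The mass determines the constant, so there is only one limit point $m_\infty$.

The linearisation at $m_\infty$ is $\partial_t\mu=\nabla\cdot(m_\infty\nabla(c\mu))$, where $c=\kappa/m_\infty+\partial_mh>0$. If $\int\mu=0$, then $\int c\mu^2$ decays exponentially by Poincar\'e's inequality.
\end{proof}

\subsection{Mean Field Games}

\begin{definition}
A solution of \eqref{eq:mfg} on $Q_T$ is a pair $(u,m)$ satisfying the equations pointwise, such that $u\in C^{2,1}(Q_T)$ is bounded, and $m$ is positive and continuous on $Q_T$ and of class $C^{2,1}$ for $t>0$.
\end{definition}

For $T=\infty$ this is an equilibrium of the infinite horizon game. For $T<\infty$ it is an equilibrium of the game with terminal cost $u(\cdot,T)$, which the definition does not prescribe. Prescribed terminal costs are treated in Remark \ref{rem:terminal}.

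\begin{theorem}\label{thm:main}
Let $\bar m$ be a solution of the BRS on $Q_T$ satisfying \ref{b1}--\ref{b3}. Let $0<T'<T<\infty$, or $T'=T=\infty$. Fix $\alpha\in(0,1)$ and define $\eta$ by \eqref{eq:eta}. Then there are $C,\eps_0>0$ such that, for every $\eps<\eps_0$ and every initial datum with $\|m_0-\bar m(0)\|_\alpha\le\eta$, system \eqref{eq:mfg} has a solution on $Q_{T'}$ with
\begin{equation}\label{eq:main}
\|m-\bar m\|_\alpha+\|u-\bar u\|_\infty+\eps^{(1-\alpha)/2}\|\nabla u-\nabla\bar u\|_\infty\le C\eta .
\end{equation}
\end{theorem}

\begin{proof}[Proof (outline)]
There are four steps.
\begin{enumerate}
\item We control the value function by the oscillation of the cost at scale $\sqrt\eps$ (Lemma \ref{lem:hjb}).
\item We show that admissibility gives a Liouville theorem for \eqref{eq:frozen} (Lemma \ref{lem:liouville}).
\item We switch the interaction off at a variable time $\tau$, along a path of admissible matrices. A blow-up argument bounds $\|m-\bar m\|_\alpha/\eta$ uniformly in $\eps$ and $\tau$ (Proposition \ref{prop:apriori}).
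\item We use $\tau$ as the parameter in a degree argument.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:hjb}
Let $\eps,\delta\in(0,1]$, let $Y$ be a bounded vector field on $Q_\infty$, and suppose that
\[
|f(P)-f(P')|\le\delta\big(1+|P-P'|/\sqrt\eps\big)\qquad\text{for all }P,P'\in Q_\infty .
\]
Let $v\in C^{2,1}(Q_\infty)$ be a bounded solution of
\[
v-\eps\big(\partial_tv+\kappa\Delta v-Y\cdot\nabla v-\tfrac12|\nabla v|^2\big)=f,\qquad\partial_\nu v=0 .
\]
Then $|v-f|+\sqrt\eps|\nabla v|\le C\delta$. Moreover, for each $p<\infty$, the $L^p$ mean of $\eps|D^2v|$ over any cylinder $\{|x-x_0|\le\sqrt\eps,\ 0\le t-t_0\le\eps\}\cap Q_\infty$ with $(x_0,t_0)\in Q_\infty$ is at most $C_p\delta$. The constants depend only on $\Omega$, $\kappa$, $\|Y\|_\infty$ and $p$.
\end{lemma}

\begin{proof}
Fix $P_0=(x_0,t_0)$. There is a smooth function $\omega$ comparable to $|x-x_0|^2$ such that
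\[
|\nabla\omega|^2\le C\omega,\qquad|D^2\omega|\le C,\qquad\partial_\nu\omega\ge0,
\]
uniformly in $x_0$. On the torus take $\omega=\sum_j\sin^2\pi(x-x_0)_j$. In a domain, the exterior ball condition gives $2(x-x_0)\cdot\nu\ge-C_0|x-x_0|^2$ on $\partial\Omega$, and we take $\omega=e^{\vartheta(x)}|x-x_0|^2$ with $\partial_\nu\vartheta=C_0$.

For $t\ge t_0$ let $q=(1+(\omega+t-t_0)/\eps)^{1/2}$. Then
\[
\sqrt\eps|\nabla q|+\eps|\partial_tq|+\eps|\Delta q|\le C,\qquad\partial_\nu q\ge0,\qquad|f-f(P_0)|\le C_1\delta q .
\]
Hence $f(P_0)\pm\delta(C_1q+C_2)$ are a supersolution and a subsolution if $C_2$ is large. Since $v$ is bounded and $q\to\infty$ as $t\to\infty$, comparison gives $|v-f(P_0)|\le\delta(C_1q+C_2)$ for $t\ge t_0$. In particular $|v-f(P_0)|+|v-f|\le C\delta$ on the cylinder of twice the stated size.

On that cylinder $V=\exp(-(v-f(P_0))/2\kappa)-1$ satisfies $|V|\le C\delta$, $\partial_\nu V=0$ and
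\begin{equation}\label{eq:hc}
\eps(\partial_tV+\kappa\Delta V-Y\cdot\nabla V)=-\frac{1+V}{2\kappa}(v-f)=O(\delta).
\end{equation}
Rescale $x$ by $\sqrt\eps$ and $t$ by $\eps$. The local $L^p$ estimate bounds $V$ in $W^{2,1}_p$ on the smaller cylinder by $C_p\delta$. For $p>d+2$ this also bounds the gradient, and the claims follow.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $A$ be admissible, let $\lambda\in[0,\infty)$, and let $I=\R$ or $I=[s_0,\infty)$. Suppose that $\mu:\R^d\times I\to\R^N$ has $[\mu]_\alpha<\infty$ and solves
\begin{equation}\label{eq:lam}
\partial_s\mu-A\Delta\mu=\lambda(\partial_s^2\mu-K^2\Delta^2\mu)
\end{equation}
in distributions. If $I=[s_0,\infty)$, suppose also that $\mu(\cdot,s_0)$ is constant. Then $\mu$ is constant.
\end{lemma}

\begin{proof}
By scaling we may take $\lambda\in\{0,1\}$. For $\xi\ne0$ define
\[
S(\xi)=|\xi|^2A\quad\text{if }\lambda=0,\qquad S(\xi)=\big(\tfrac14+Z(|\xi|^2)\big)^{1/2}-\tfrac12\quad\text{if }\lambda=1,
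\]
using the principal square root. By admissibility and \eqref{eq:roots}, $S$ is well defined and smooth, and its eigenvalues have positive real part. For $\lambda=1$ we have $S^2+S=Z$.

Let $\psi$ be a Schwartz function whose Fourier transform is supported in a compact set $\Sigma\not\ni0$. Let $X$ be the closed subspace of $L^\infty(\R^d;\mathbb C^N)$ of functions with Fourier support in $\Sigma$. The multiplier $S$ is bounded on $X$. Each $\xi$-derivative of $e^{-sS(\xi)}$ decays exponentially in $s$, uniformly near $\Sigma$, so $\|e^{-sS}\|_{X\to X}\le Ce^{-cs}$ for $s\geq0$. Since $\int\psi=0$ and $[\mu]_\alpha<\infty$, the function $V(s)=\psi*\mu(\cdot,s)$ is bounded and continuous with values in $X$.

We claim that $V'+SV=0$. For $\lambda=0$ this is the equation itself. For $\lambda=1$ we have $V''-V'=(S^2+S)V$, so $V$ is smooth and $V'$ grows at most linearly. The function $U=V'+SV$ solves $U'=(1+S)U$. Thus $U(s)=e^{-t(1+S)}U(s+t)\to0$ as $t\to\infty$, which proves the claim.

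Now $V$ either vanishes at $s_0$ or is bounded on the whole line. In both cases $V=0$. As $\psi$ was arbitrary, $\mu(\cdot,s)$ has Fourier support in $\{0\}$. It is therefore a polynomial, and since it grows sublinearly it is a constant $c(s)$. Finally $c'=\lambda c''$ and $c$ grows sublinearly, so $c$ is constant.
\end{proof}

The next inequality handles the non-linear part of the flux. It is needed because $\nabla u-\nabla\bar u$ is in general not small near the boundary.

\begin{lemma}\label{lem:product}
Let $f\in C^\alpha$, $w\in C^1$ and $\phi\in H^2$ be functions of $x$, with $\partial_\nu\phi=0$. Then
\[
\Big|\int_\Omega f\,\nabla w\cdot\nabla\phi\Big|\le C\|f\|_\alpha\|w\|_\infty^\alpha\|w\|_{C^1}^{1-\alpha}\int_\Omega\big(|\nabla\phi|+|\Delta\phi|\big).
\]
The norms of $w$ are taken over the support of $\phi$, and $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Extend $f$ without increasing its norm, and let $f_l$ be its mollification at scale $l\le1$. We estimate the term with $f-f_l$ directly and integrate the term with $f_l$ by parts. This gives the bound
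\[
C\|f\|_\alpha\big(l^\alpha\|\nabla w\|_\infty+l^{\alpha-1}\|w\|_\infty\big)\int(|\nabla\phi|+|\Delta\phi|).
\]
Take $l=\|w\|_\infty/\|w\|_{C^1}$.
\end{proof}

We now construct the family of games, under the hypotheses of Theorem \ref{thm:main}. If $T=\infty$, put $l=1$ and let $\tau$ range over $[0,\infty)$.

If $T<\infty$, choose $l>0$ with $T'+l<T$ and let $\tau$ range over $[0,T'+l]$. In this case we also extend $(\bar u,\bar m)$ to $Q_\infty$. Multiply $\bar u$ by a smooth function of $t$ which equals $1$ on $[0,T'+l]$ and vanishes near and after $T$. Then let $\bar m$ solve the linear Fokker--Planck problem in \eqref{eq:brs} with this $\bar u$. Nothing changes for $t\le T'+l$. The bounds in \ref{b1} hold on $Q_\infty$, and regularity is preserved.

Fix $\Theta>\sup|A(x,\bar m)-K|$, in the operator norm. Let $(a,b):\R\to\R^2$ be smooth, equal to $(1,0)$ on $(-\infty,-l]$ and to $(0,0)$ on $[0,\infty)$, and running in between along the polygon
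\[
(1,0)\to(1,\Theta)\to(0,\Theta)\to(0,0).
\]
Define
\[
h_i^\tau(x,t,m)=\bar u_i+a(t-\tau)\big(h_i(x,m)-h_i(x,\bar m)\big)+b(t-\tau)\log\frac{m_i}{\bar m_i}.
\]
This cost equals $h$ for $t\le\tau-l$, and equals $\bar u$ for $t\ge\tau$. With $B^\tau=D_mh^\tau(x,t,\bar m)$ we have
\begin{equation}\label{eq:Atau}
K+\diag(\bar m)B^\tau=K+a\,(A-K)+b\,\mathrm{Id}.
\end{equation}
These matrices, and all their limits, are admissible. On the first side of the polygon this follows from \ref{b2}, because $\mathcal P$ is mapped into itself by shifts to the right. On the other two sides the symmetric part is positive definite.

Let $(u,m)$ solve \eqref{eq:mfg} on $Q_\infty$ with the cost $h^\tau$. Put $u^\circ=\bar u$ if $\bar m$ is regular, and $u^\circ=0$ otherwise. In both cases $\partial_\nu u^\circ=0$. We use the notation
\begin{gather*}
\mu=m-\bar m,\qquad w=u-\bar u,\qquad R_i=\partial_tu_i^\circ+\kappa_i\Delta u_i^\circ-\tfrac12|\nabla u_i^\circ|^2,\\
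g=h^\tau(\cdot,m)-\bar u+\eps R,\qquad M=\|\mu\|_\alpha,\qquad G=\|g\|_\alpha+\eta .
\end{gather*}
Each component of $v=u-u^\circ$ solves the equation of Lemma \ref{lem:hjb}, with $Y=\nabla u_i^\circ$ and $f=g+\bar u-u^\circ$. We may take $\delta=CG\eps^{\alpha/2}$. Indeed $\bar u-u^\circ$ vanishes in the regular case, and otherwise $[\bar u]_1\le C$ and $\sqrt\eps=\eta\eps^{\alpha/2}$. So if $G$ is small,
\begin{equation}\label{eq:w}
|w-g|+\sqrt\eps\,|\nabla w|+\sqrt\eps\,|\nabla v|\le CG\eps^{\alpha/2}.
\end{equation}
Both $m$ and $\bar m$ have zero flux through $\partial\Omega$. Subtracting their equations gives, for every test function,
\begin{equation}\label{eq:weak}
\mathcal L(\mu,w;\phi)=\sum_i\iint\mu_i\nabla w_i\cdot\nabla\phi_i .
\end{equation}
By \eqref{eq:w} and Lemma \ref{lem:product},
\begin{equation}\label{eq:weak2}
|\mathcal L(\mu,w;\phi)|\le C_\phi\,M\,G\,\eps^{-(1-\alpha)^2/2}.
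\end{equation}
Finally, Taylor's formula gives
\begin{equation}\label{eq:g}
\|g-B^\tau\mu\|_\alpha\le C(M^2+\eps)\quad\text{if $M$ is small};\qquad B^\tau=0,\ \ g=\eps R\quad\text{if }\tau=0 .
\end{equation}
None of these constants depends on $\eps$ or $\tau$.

\begin{proposition}\label{prop:apriori}
There are $\Lambda,\eps_0>0$ with the following property. Let $\eps<\eps_0$, and let $(u,m)$ be as above with $\|\mu(0)\|_\alpha\le\eta$ and $M<\infty$. If $M\le\Lambda\eta$ or $\tau=0$, then $M<\Lambda\eta$.
\end{proposition}

\begin{proof}
Suppose not. Then for every $n$ there are counterexamples with $\Lambda=n$ and $\eps$ arbitrarily small. Choose them so that $n\eps_n^{\alpha(1-\alpha)/2}\to0$. We mostly omit the index $n$, and pass to subsequences freely.

We have $M\ge n\eta$, and either $M=n\eta\to0$ or $\tau=0$. In both cases \eqref{eq:g} gives $G\le Cn\eta$. Since $\eps\le\eta\le\eps^{(1-\alpha)/2}$, it follows that
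\begin{equation}\label{eq:small}
\eta=o(M),\qquad G\le CM,\qquad G\eps^{-(1-\alpha)^2/2}\to0,\qquad\|g-B^\tau\mu\|_\alpha=o(M).
\end{equation}

\emph{Step 1: $\|\mu\|_\infty=o(M)$.} Otherwise $|\mu(x_n,t_n)|\ge cM$ at some points $(x_n,t_n)$. The functions $\mu/M$ are bounded and equicontinuous, and $(w-B^\tau\mu)/M\to0$ uniformly by \eqref{eq:w} and \eqref{eq:small}.

Suppose that $t_n$ is bounded. Then $\mu/M\to\hat\mu\ne0$ and $B^\tau\to\hat B$ locally uniformly, and $\hat\mu(0)=0$. By \eqref{eq:weak2}, $\mathcal L(\hat\mu,\hat B\hat\mu;\phi)=0$ for all test functions. This contradicts Lemma \ref{lem:dual}.

If $t_n\to\infty$, we translate time by $t_n$ and assume that $\tau_n-t_n$ converges in $[-\infty,\infty]$. We obtain in the same way a bounded solution $\hat\mu\neq0$ of the limiting linear equation on $\bar\Omega\times\R$, with zero mean. For sufficiently negative times this equation is autonomous. If $\tau_n-t_n\to-\infty$, it consists of $N$ uncoupled Fokker--Planck equations with gradient drifts. Otherwise $T=\infty$, and it is the linearisation of the BRS at $m_\infty$.

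In both cases the semigroup decays exponentially on functions of zero mean, by Poincar\'e's inequality or by \ref{b3}. By Lemma \ref{lem:dual}, $\hat\mu$ evolves under this semigroup. Being bounded, it vanishes for all sufficiently negative times. By the same lemma it then vanishes for all times, a contradiction.

\emph{Step 2: rescaling.} By Step 1 there are points $P_n=(x_n,t_n)$ and $P_n'$, at distance $\rho=\rho_n$, such that
\[
|\mu(P_n)-\mu(P_n')|\ge\tfrac12M\rho^\alpha,\qquad\rho\to0 .
\]
In the variables $y=(x-x_n)/\rho$ and $s=(t-t_n)/\rho^2$ define
\[
\tilde\mu=\frac{\mu-\mu(P_n)}{M\rho^\alpha},\qquad\tilde g=\frac{g-g(P_n)}{M\rho^\alpha},\qquad\tilde w=\frac{w-g(P_n)}{M\rho^\alpha},\qquad\lambda_n=\frac{\eps}{\rho^2}.
\]
We may assume that $\lambda_n\to\lambda\in[0,\infty]$, that $\bar m(P_n)\to m_*$ and that $B^\tau(P_n)\to B_*$. The matrix $A_*=K+\diag(m_*)B_*$ is admissible, being a limit of the matrices \eqref{eq:Atau}.

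The rescaled domains converge to $H\times I$, where $H$ is $\R^d$ or a half space, and $I$ is $\R$ or $[s_0,\infty)$. We have $[\tilde\mu]_\alpha\le1$ and $\tilde\mu(0,0)=0$. So $\tilde\mu$ converges locally uniformly to some $\hat\mu$ with $[\hat\mu]_\alpha\le1$. By the choice of $P_n'$, the limit $\hat\mu$ is not constant. If $I=[s_0,\infty)$, then $\hat\mu(\cdot,s_0)$ is constant, because $[\mu(0)]_\alpha=o(M)$.

Since $[B^\tau]_1\le C$, \eqref{eq:small} gives $\tilde g\to B_*\hat\mu$ locally uniformly. Estimate \eqref{eq:w} becomes
\begin{equation}\label{eq:wt}
|\tilde w-\tilde g|\le C\frac GM\lambda_n^{\alpha/2},\qquad|\nabla\tilde w|\le C\frac GM\lambda_n^{(\alpha-1)/2}.
\end{equation}

Let $\phi$ be smooth, with compact support in $\R^d\times\operatorname{int}I$. If $H$ is a half space, let $\phi$ be even with respect to $\partial H$, and compose it with rescaled boundary normal coordinates. This gives test functions $\phi_n\to\phi$ in $C^2$ whose normal derivatives vanish on the rescaled boundary. Otherwise take $\phi_n=\phi$. For each $i$, \eqref{eq:weak} becomes
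\begin{equation}\label{eq:resc}
\iint\tilde\mu_i(\partial_s\phi_n+\kappa_i\Delta\phi_n)+\iint\tilde w_i\,\nabla\cdot(\bar m_i\nabla\phi_n)=\iint\mu_i\nabla\tilde w_i\cdot\nabla\phi_n+O(\rho^{1-\alpha}).
\end{equation}
The last term comes from $\mu_i\nabla\bar u_i$.

\emph{Step 3: the limit equation.} If $\lambda=\infty$, both terms containing $\tilde w$ tend to zero by the gradient bound in \eqref{eq:wt}, the first after an integration by parts. So $\partial_s\hat\mu=K\Delta\hat\mu$. This is \eqref{eq:lam} with parameter $0$ and the admissible matrix $K$.

Let $\lambda<\infty$. Then $|\tilde w|\le CG/M\leq C$ on bounded sets, so $\tilde w$ has a local weak-$*$ limit $\hat w$. In the new variables $\mu$ still has H\"older norm at most $M$, and $\lambda_n\ge\eps$. By Lemma \ref{lem:product} and \eqref{eq:wt}, the integral on the right of \eqref{eq:resc} is $O(G\eps^{-(1-\alpha)^2/2})$. It tends to zero by \eqref{eq:small}. As $\nabla_y\bar m=O(\rho)$, we obtain
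\[
\partial_s\hat\mu-K\Delta\hat\mu=\diag(m_*)\Delta\hat w .
\]
We claim that also
\[
\hat w-\lambda(\partial_s\hat w+K\Delta\hat w)=B_*\hat\mu .
\]
For $\lambda=0$ this follows from the first bound in \eqref{eq:wt}. For $\lambda>0$, put $\tilde v=(v-f(P_n))/(M\rho^\alpha)$ and $\tilde f=(f-f(P_n))/(M\rho^\alpha)$. The difference $\tilde v-\tilde w=\tilde f-\tilde g$ vanishes in the regular case. Otherwise it is locally $O(\rho^{1-\alpha}/M)=O(\eta/M)$, because $\rho$ is comparable to $\sqrt\eps$. So it tends to zero. Moreover $\partial_\nu\tilde v=0$ and
\[
\tilde v_i-\lambda_n\Big(\partial_s\tilde v_i+\kappa_i\Delta\tilde v_i-\rho\,\nabla_xu_i^\circ\cdot\nabla\tilde v_i-\tfrac12M\rho^\alpha|\nabla\tilde v_i|^2\Big)=\tilde f_i .
\]
By \eqref{eq:w}, $|\nabla\tilde v|\le CG/M\le C$. The last two terms in the bracket are therefore $O(\rho+G)$. Testing with $\phi_n$ proves the claim.

If $H$ is a half space, these equations hold against all even test functions. Hence the even extensions of $\hat\mu$ and $\hat w$ solve them on $\R^d\times\operatorname{int}I$. Eliminating $\hat w$ as in \eqref{eq:frozen}, we find that $\hat\mu$ solves \eqref{eq:lam} with the matrix $A_*$. In every case Lemma \ref{lem:liouville} shows that $\hat\mu$ is constant. This is a contradiction.
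\end{proof}

\begin{proof}[End of proof of Theorem \ref{thm:main}]
Fix a small $\eps$, the datum $m_0$, and a value $\tau_0$ in the range of $\tau$. Let $\mathcal B$ be the open ball of radius $\Lambda\eta$ in the space of functions on $Q_\infty$ with finite norm $\|\cdot\|_\alpha$. For $\mu\in\overline{\mathcal B}$ the function $\bar m+\mu$ stays in a fixed compact subset of $(0,\infty)^N$.

Given $\tau\in[0,\tau_0]$ and $\mu\in\overline{\mathcal B}$, let $u$ be the bounded Neumann solution of \eqref{eq:hjb} with right hand side $h^\tau(\cdot,\bar m+\mu)$. It is obtained as a limit of solutions on finite horizons. By comparison it is unique and depends continuously on the right hand side in $L^\infty$. By \eqref{eq:hc} and Schauder estimates, $\partial_tu$, $\nabla u$ and $D^2u$ are bounded in $\|\cdot\|_\alpha$. Here and in the next paragraph the constants may depend on $\eps$ and $m_0$. Let $m$ solve \eqref{eq:fp} with this $u$ and the datum $m_0$, and put $\mathcal T(\tau,\mu)=m-\bar m$.

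The drift is bounded and the mass is conserved, so $m$ is bounded on $Q_\infty$. As $m_0$ is Lipschitz, $\|m\|_\beta$ is bounded for every $\beta<1$. For $t\ge\tau_0$ the function $u$ does not depend on $(\tau,\mu)$. So for these times the difference of two values of $\mathcal T$ solves a fixed linear Fokker--Planck equation. By $L^1$ contraction and parabolic regularity, its H\"older norm on $\{t\ge\tau_0+1\}$ is bounded by a multiple of its $L^1$ norm at time $\tau_0$. It follows that $\mathcal T$ is continuous and compact on $[0,\tau_0]\times\overline{\mathcal B}$.

By Proposition \ref{prop:apriori} there is no fixed point on $\partial\mathcal B$, and the constant map $\mathcal T(0,\cdot)$ takes its value in $\mathcal B$. So the Leray--Schauder degree of $\mathrm{Id}-\mathcal T(\tau_0,\cdot)$ is one, and there is a fixed point with $M<\Lambda\eta$. Then $G\le C\eta$ by \eqref{eq:g}, and \eqref{eq:w} gives \eqref{eq:main}.

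If $T<\infty$, take $\tau_0=T'+l$, so that $h^{\tau_0}=h$ on $Q_{T'}$. If $T=\infty$, let $\tau_0\to\infty$. By Schauder estimates a subsequence converges locally to a solution of \eqref{eq:mfg} on $Q_\infty$. The estimates \eqref{eq:main} and \eqref{eq:w}, the latter with $G$ replaced by $C\eta$, pass to the limit.
\end{proof}

\subsection{Uniqueness}

Theorem \ref{thm:main} produces one solution close to the BRS. The next result allows us to pass to all equilibria. It needs no smallness of $\eps$.

\begin{theorem}\label{thm:unique}
Assume \ref{m1} and let $\eps>0$. If $(u,m)$ and $(u',m')$ solve \eqref{eq:mfg} on $Q_T$, with $T<\infty$ and the same initial datum, then for $0\le t\le T$
\[
\sum_i\kappa_i\|m_i(t)-m_i'(t)\|_{L^1}^2\le\frac{e^{-(T-t)/\eps}}{1-\theta}\sum_i\|u_i(T)-u_i'(T)\|_\infty .
\]
In particular \eqref{eq:mfg} has at most one solution on $Q_\infty$.
\end{theorem}

\begin{proof}
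Put $w_i=u_i-u_i'$, $\mu_i=m_i-m_i'$, $\ell_i=\log(m_i/m_i')$ and $E_i=\int\ell_i\mu_i\geq0$. Integration by parts gives
\begin{align}
\frac{d}{dt}\int w_i\mu_i&=\frac1\eps\int\big(w_i-h_i(x,m)+h_i(x,m')\big)\mu_i-\frac12\int(m_i+m_i')|\nabla w_i|^2,\notag\\
\frac{d}{dt}E_i&=-\int(m_i+m_i')\big(\kappa_i|\nabla\ell_i|^2+\nabla w_i\cdot\nabla\ell_i\big).\label{eq:ent}
\end{align}
Let $\Phi=\sum_i(\int w_i\mu_i+2\theta\kappa_iE_i)$ and $\mathcal D=\sum_i\int(m_i+m_i')|\nabla w_i|^2$. Using \ref{m1} and the identity
\[
\tfrac12|p|^2+2\theta\kappa\,p\cdot q+2\theta\kappa^2|q|^2=\tfrac\theta2|p+2\kappa q|^2+\tfrac{1-\theta}2|p|^2,
\]
we get $\Phi'-\Phi/\eps\le-\frac{1-\theta}{2}\mathcal D$. Since $\Phi(0)=0$,
\[
\frac{1-\theta}2\int_0^Te^{-s/\eps}\mathcal D\,ds\le-e^{-T/\eps}\Phi(T)\le2e^{-T/\eps}\sum_i\|w_i(T)\|_\infty .
\]
By \eqref{eq:ent} and Young's inequality, $\sum_i\kappa_iE_i(t)\le\frac14\int_0^t\mathcal D\,ds$. Pinsker's inequality gives $\|\mu_i\|_{L^1}^2\le E_i$, and the estimate follows. For solutions on $Q_\infty$ we let $T\to\infty$ to get $m=m'$. Then $u=u'$ by comparison.
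\end{proof}

\begin{remark}\label{rem:terminal}
Assume \ref{m1} and \ref{b1}--\ref{b3}, and let $T'<T$ be finite. Consider any solutions of \eqref{eq:mfg} on $Q_{T'}$ with $m_0=\bar m(0)$ and with terminal costs bounded independently of $\eps$, for instance $u(T')=0$. Theorems \ref{thm:main} and \ref{thm:unique} give, for small $\eps$,
\[
\|m(t)-\bar m(t)\|_{L^1}\le C\big(\eta+e^{-(T'-t)/2\eps}\big).
\]
\end{remark}

\begin{theorem}\label{thm:one}
Let $N=1$ and assume \eqref{eq:scalar}, which holds whenever $h$ is non-decreasing in $m$. Let $m_0$ be a positive Lipschitz probability density, and let $\bar m$ be the solution of the BRS starting from $m_0$. The infinite horizon game has at most one solution for every $\eps>0$, and exactly one for small $\eps$. For every $\alpha\in(0,1)$ and small $\eps$ it satisfies
\[
\|m-\bar m\|_\alpha\le C_\alpha\,\eps^{(1-\alpha)/2}\qquad\text{on }\bar\Omega\times[0,\infty).
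\]
If $\Omega=\T^d$ and $m_0$ is smooth, the right hand side can be replaced by $C_\alpha\eps$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:scalar} implies \ref{m1} with $\theta=\frac12$. Apply Proposition \ref{prop:scalar} and Theorems \ref{thm:main} and \ref{thm:unique}.
\end{proof}

In particular $\limsup_{t\to\infty}\|m(t)-m_\infty\|_\infty\le C\eta$. So the stationary BRS $m_\infty$ studied in \cite{BDW} describes the long time behaviour of games with a short horizon.

\section{Comparison of the Two Models}\label{sec:comp}

\subsection{The size of the difference}

\begin{proposition}\label{prop:sharp}
Let $(u,m)$ be the solutions constructed in Theorem \ref{thm:main} with $m_0=\bar m(0)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\bar m$ be regular, and put $R_i=\partial_t\bar u_i+\kappa_i\Delta\bar u_i-\frac12|\nabla\bar u_i|^2$ and $B=D_mh(x,\bar m)$. Then $(m-\bar m)/\eps$ converges locally uniformly to the weak solution of the no-flux problem
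\[
\partial_t\hat\mu_i=\nabla\cdot\big(\kappa_i\nabla\hat\mu_i+\hat\mu_i\nabla\bar u_i+\bar m_i\nabla(B\hat\mu+R)_i\big),\qquad\hat\mu(0)=0 .
\]
This limit is non-zero unless $\nabla R\equiv0$.
\item If $\partial_\nu\bar u\ne0$ at some point of $\partial\Omega\times(0,T')$, then $\liminf_{\eps\to0}\eps^{-(1-\alpha)/2}\|m-\bar m\|_\alpha>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $M+G\le C\eps$, so $\mu/\eps$ is bounded and equicontinuous. By \eqref{eq:w} and Taylor's formula, $w=B\mu+\eps R+o(\eps)$ uniformly on $Q_{T'}$. By \eqref{eq:weak2}, every limit point satisfies $\mathcal L(\hat\mu,B\hat\mu+R;\phi)=0$, which is the weak form of the stated problem. It is unique by Lemma \ref{lem:dual}. If $\hat\mu=0$, then $\iint\bar m_i\nabla R_i\cdot\nabla\phi_i=0$ for all test functions. These are dense in $L^2_{\rm loc}(H^1)$, so $\nabla R=0$.

(ii) Let $\partial_\nu\bar u_i(P_0)\neq0$, and suppose that $M=o(\eps^{(1-\alpha)/2})$ along a sequence. Rescale $x$ by $\sqrt\eps$ and $t$ by $\eps$ around $P_0$, and put $\tilde m=(m_i-m_i(P_0))/\sqrt\eps$ and $\tilde u=u_i/\sqrt\eps$. Then $\tilde m\to\nabla\bar m_i(P_0)\cdot y$ locally uniformly, and
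\[
\partial_s\tilde m-\kappa_i\Delta\tilde m-\sqrt\eps\,\nabla\tilde u\cdot\nabla\tilde m=m_i\Delta\tilde u,\qquad\partial_\nu\tilde m=0 .
\]
Lemma \ref{lem:hjb}, with $\delta=C\sqrt\eps$, bounds $\nabla\tilde u$ in $L^\infty$ and $\Delta\tilde u$ in $L^p_{\rm loc}$ for all finite $p$. Hence $\nabla\tilde m$ is equicontinuous up to the boundary, and the Neumann condition passes to the limit. This contradicts $\kappa_i\partial_\nu\bar m_i(P_0)=-\bar m_i\partial_\nu\bar u_i(P_0)\ne0$.
\end{proof}

For example, let $\bar m$ be a non-constant stationary solution on the torus. If $R_i$ were constant, evaluating it at the extrema of $\bar u_i$ would give $R_i=0$, and integrating would give $\nabla\bar u_i=0$. This cannot happen for every $i$, so the error is exactly of order $\eps$.

\subsection{Necessity of the spectral condition}

Let $\Omega=\T^d$ and $h=h(m)$. Then $\one=(1,\dots,1)$ solves the BRS. Put $B=Dh(\one)$ and $A=K+B$, and suppose that
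\begin{equation}\label{eq:viol}
\text{for some $r>0$ the matrix $Z(r)$ has an eigenvalue }z_0\notin\overline{\mathcal P}.
\end{equation}
This holds for small $r$ if $A$ has an eigenvalue with negative real part. Consequently, if \eqref{eq:viol} fails, then $A+b\,\mathrm{Id}$ is admissible for every $b>0$. So the only matrices which are neither admissible nor covered by \eqref{eq:viol} lie on the boundary of the admissible set.

Let the row vector $\mathbf l$ be a left eigenvector for $z_0$, and let $\mathbf e\in\R^N$ be a unit vector with $\mathbf{l}\mathbf e\ne0$. For $n\geq2$ define
\begin{equation}\label{eq:data}
\eps_n=\frac{r}{(2\pi n)^2},\qquad m_0^n=\one+a_n\cos(2\pi nx_1)\,\mathbf e,\qquad\text{where }e^{-n}\le a_n\le\frac1n .
\end{equation}

\begin{theorem}\label{thm:fail}
Assume \eqref{eq:viol} and let $0<T<\infty$. Let $(u^n,m^n)$ be any solutions of \eqref{eq:mfg} on $Q_T$ with the data \eqref{eq:data} and with $\sup_n\|u^n(T)\|_\infty<\infty$. Put $\delta_n=\|m^n-\one\|_{L^\infty(Q_T)}$. Then:
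\begin{enumerate}[label=(\roman*)]
\item $\liminf_n\delta_n/\sqrt{a_n}>0$. In particular the conclusion of Theorem \ref{thm:main} fails for $\bar m=\one$.
\item If the solutions have period $1/n$ in each space variable, then $\liminf_n\delta_n>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For both parts it suffices to consider a subsequence along which $\delta_n\to0$. Use the variables $y=x/\sqrt{\eps_n}$ and $s=t/\eps_n\in[0,T_n]$, where $T_n=T/\eps_n$ is a fixed multiple of $n^2$. The functions $\mu=m^n-\one$ and $w=u^n-h(\one)$ satisfy
\begin{equation}\label{eq:micro}
\begin{aligned}
\partial_s\mu_i-\kappa_i\Delta\mu_i-\Delta w_i&=\nabla\cdot(\mu_i\nabla w_i),\\
w_i-\partial_sw_i-\kappa_i\Delta w_i+\tfrac12|\nabla w_i|^2&=(B\mu)_i+O(|\mu|^2).
\end{aligned}
\end{equation}
Comparison with functions of $s$ alone gives
\[
\|w(s)\|_\infty\le C\int_s^{T_n}e^{s-s'}\|\mu(s')\|_\infty\,ds'+Ce^{s-T_n}.
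\]
For $\gamma\in[0,\frac12)$ let $M_\gamma=\max_{[0,T_n]}e^{-\gamma s}\|\mu(s)\|_\infty$. Then $M_0=\delta_n$ and $M_\gamma\ge a_n\ge e^{-n}$, which is much larger than $e^{-T_n/2}$. The last display, and the Hopf--Cole argument \eqref{eq:hc} applied to the bounded function $w$, give
\begin{equation}\label{eq:wgamma}
|w|+|\nabla w|\le CM_\gamma e^{\gamma s}\qquad\text{for }s\le T_n/2 .
\end{equation}
By \eqref{eq:roots} there is $\beta\in(0,\frac12)$ such that both roots of $\zeta^2-\zeta=z_0$ have real part larger than $\beta$.

(i) Let $X(s)$ and $W(s)$ be the spatial means of $\mu\cos(\sqrt r\,y_1)$ and $w\cos(\sqrt r\,y_1)$. By \eqref{eq:micro}, and \eqref{eq:wgamma} with $\gamma=0$,
\[
X'=-rKX-rW+O(\delta_n^2),\qquad W'=(1+rK)W-BX+O(\delta_n^2).
\]
Therefore $\xi_1=\mathbf lX$ and $\xi_2=-r\,\mathbf l(KX+W)$ satisfy
\[
\xi_1'=\xi_2+O(\delta_n^2),\qquad\xi_2'=z_0\xi_1+\xi_2+O(\delta_n^2).
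\]
Both eigenvalues of this system have real part larger than $\beta$. Integrating backwards from $T_n/2$ gives
\[
\tfrac12|\mathbf{le}|\,a_n=|\xi_1(0)|\le C\delta_n^2+Ce^{-\beta T_n/2}.
\]
The last term is $o(a_n)$, which proves the lower bound. Now take $a_n=n^{-3}$. Then $\|m_0^n-\one\|_\alpha\le\eps_n$ for large $n$, whereas $\delta_n\ge c\,\eps_n^{3/4}$. So no solutions can satisfy \eqref{eq:main}.

(ii) The functions $\mu$ and $w$ now live on a fixed torus of side $2\pi/\sqrt r$. Choose $\gamma\in(0,\beta)$ which is not the real part of any root of $\det(\zeta^2-\zeta-Z(|k|^2))=0$ with $k\in\sqrt r\,\mathbb Z^d$. This excludes only countably many values. Let the maximum defining $M_\gamma$ be attained at $s_n$. Then $e^{\gamma s_n}\le\delta_ne^n$, so $s_n=O(n)$ and $T_n/2-s_n\to\infty$.

Translate time by $s_n$ and divide $(\mu,w)$ by $M_\gamma e^{\gamma s_n}$. By \eqref{eq:wgamma} the new functions, and the gradient of the second, are locally bounded. The first solves a heat equation whose source is the divergence of a locally bounded field, with initial data bounded in $C^1$. So it is equicontinuous. The quadratic terms in \eqref{eq:micro} carry an extra factor $O(\delta_n)$ and disappear in the limit.

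The limit $(\hat\mu,\hat w)$ is defined for $s$ in $I=\R$ or $I=[s_0,\infty)$. It solves \eqref{eq:pair} with $\eps=1$ and $m_*=\one$, and
\[
\|\hat\mu(0)\|_\infty=1,\qquad\|\hat\mu(s)\|_\infty\le e^{\gamma s}.
\]
By \eqref{eq:frozen}, the Fourier coefficients of $\hat\mu$ satisfy $c_k''-c_k'=Z(|k|^2)c_k$. If $I=\R$, they all vanish by the choice of $\gamma$. This is a contradiction.

If $I=[s_0,\infty)$, then $\hat\mu(s_0)=\hat a\cos(\sqrt r\,y_1)\mathbf e$ for some number $\hat a$. For $k=(\sqrt r,0,\dots,0)$ the function $\xi=\mathbf lc_k$ solves $\xi''-\xi'=z_0\xi$ and is $O(e^{\gamma s})$. As $\gamma<\beta$ it vanishes, so $\hat a=0$. Thus $c_k(s_0)=0$ for all $k$.

For any $z\in\mathbb C$, a non-zero solution of $\xi''-\xi'=z\xi$ with $\xi(s_0)=0$ involves both characteristic roots. Their sum is $1$, so such a solution is not $O(e^{\gamma s})$. Putting $Z(|k|^2)$ in triangular form, we conclude that $c_k=0$ for all $k$. This is again a contradiction.
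\end{proof}

\subsection{A stable BRS which does not approximate the game}

\begin{theorem}\label{thm:turing}
Let $\Omega=\T^d$, $N=2$ and $(\kappa_1,\kappa_2)=(1,4)$. There are a smooth bounded cost $h(m)$, horizons $\eps_n\to0$, and initial data $m_0^n\to\one$ in $C^\infty$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The BRS is parabolic near $\one$, and $\one$ is linearly stable. For large $n$ the BRS has a global solution $\bar m^n$ starting from $m_0^n$, and $\bar m^n\to\one$ uniformly on $Q_\infty$.
\item For every $\eps>0$ and every initial datum, the infinite horizon game has exactly one solution.
\item The equilibria $m^n$ for $(\eps_n,m_0^n)$ satisfy, for every $T>0$,
\[
\liminf_{n\to\infty}\ \sup_{t\le T}\|m^n(t)-\bar m^n(t)\|_{L^1}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi\in C_c^\infty((0,\infty)^2)$ equal $1$ near $\one$. For a small $\delta>0$ put
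\[
h_i(m)=-\kappa_i\tanh(\log m_i)+\delta\,\chi(m)\big(A_0(m-\one)\big)_i,\qquad A_0=\begin{pmatrix}-1&2\\-2&2\end{pmatrix}.
\]
Then $A(\one)=\delta A_0$. Since $\det(A_0+\frac12K^2)=-1$, the matrix $Z(\delta/2)=\frac{\delta^2}{2}(A_0+\frac12K^2)$ has a negative eigenvalue. So \eqref{eq:viol} holds. We take the data \eqref{eq:data} with $a_n=e^{-n}$.

(i) The matrix $A_0$ has trace $1$ and determinant $2$, so its eigenvalues have positive real part. The linearised BRS is $\partial_t\mu=\delta A_0\Delta\mu$, whose solutions of zero mean decay exponentially. By the principle of linearised stability \cite[Section 9.1]{Lu}, perturbations of $\one$ which have zero mean and are small in $C^3$ give global solutions of comparable size.

(ii) The Jacobian of $(h_i+\frac32\kappa_i\log m_i)_{i}$ is a diagonal matrix with entries at least $\kappa_i/(2m_i)$, plus a compactly supported term of size $O(\delta)$. For small $\delta$ its symmetric part is positive definite. So \ref{m1} holds with $\theta=\frac34$, and Theorem \ref{thm:unique} gives uniqueness.

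Existence is standard for a bounded cost. Whatever density is inserted in \eqref{eq:hjb}, with zero terminal cost, comparison gives $|u_i|\le\sup|h_i|$ and \eqref{eq:hc} bounds $\nabla u$. The solution of \eqref{eq:fp} then has a H\"older bound and a positive lower bound which do not depend on that density or on the final time. Schauder's fixed point theorem gives a solution on each $Q_T$, and we let $T\to\infty$.

(iii) By uniqueness, the equilibrium has period $1/n$ in each variable. Also $|u_i^n|\le\sup|h_i|$. Theorem \ref{thm:fail}(ii) gives $\|m^n-\one\|_{L^\infty(Q_T)}\ge c>0$ for large $n$. In the rescaled variables the $m^n$ solve the game with $\eps=1$ on a fixed torus, so they are equicontinuous by the bounds in (ii). The lower bound in $L^\infty$ therefore implies one in $L^1$ at some time $t\le T$. Together with (i), this proves the claim.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

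For smooth local costs and quadratic control, the comparison between the two models is governed by the matrices $rA+r^2K^2$. When the populations have the same noise level, a positive and sufficiently regular solution of the BRS is a limit of MFG solutions as long as the BRS is parabolic. For a single crowd averse population the limit holds for the unique equilibrium and for all time. When the noise levels differ, anticipation acts at length $\sqrt\eps$ with a different strength on each population. This can create structures which the BRS does not predict.

Several questions remain open. Without \ref{m1} we do not exclude other equilibria far from the BRS. We have proved necessity of the spectral condition only at constant states, and for initial data which depend on $\eps$. We have not identified the effective equation when the condition fails. Finally, densities which vanish, non-quadratic control costs, and the rolling horizon of \cite{DHL} are not covered by our results.

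\end{document}
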